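# Skip Connections Can Slow Down Deep Learning Exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu, Li and Song proved that over-parameterized ReLU networks can be trained in time polynomial in the depth $L$. Their theory covers the plain layer, and also the residual layer $h\mapsto\phi(h+\tau Wh)$ with very small $\tau$. Up to scale, these are the two ends $\tau=\infty$ and $\tau\approx0$ of one family.

We show that the conclusion fails between the two ends, even after the scale is normalized away. Fix any $\tau\in(0,\infty)$, any dataset of polynomial size, and any sufficiently large polynomial width. Then gradient flow needs time *exponential in $L$* to do noticeably better than a constant predictor. In general the exponent is $L\min\{\tau^2,1/\tau\}$, and a matching convergence theorem determines for which $\tau$ polynomial training is possible.

The cause is that all inputs collapse onto one direction. The collapse is driven by the area of the convex hull of a planar random walk, an area that is zero for the plain network. It survives all weight perturbations in a spectral-norm ball whose radius depends on neither width nor depth.

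# 1 Introduction

Skip connections [8] were introduced to make deep networks easier to train. Du et al. [6] gave theoretical support for this: their convergence bounds are polynomial in depth for residual networks and exponential for plain ones. Allen-Zhu, Li and Song [1] showed that with the ReLU activation $\phi$ both architectures admit polynomial bounds. This suggests that a skip connection is at worst harmless.

The residual layer of [1], like the original block of [8], applies the ReLU after the addition:
$$\phi(h+\tau Wh)=\tau\,\phi\big(\tau^{-1}h+Wh\big).$$
Up to a scalar, the plain network is therefore the limit $\tau\to\infty$. The residual theorem of [1] treats the other end, $\tau=\widetilde O(1/L)$. Zhang et al. [20] extended it to $\tau=\widetilde O(1/\sqrt L)$, and showed that the forward norm explodes for $\tau\ge L^{-1/2+c}$.

That explosion is only a scalar factor, and it also occurs on the way to the trainable plain network. So it does not settle the following questions.

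*Once the scale is divided out, can every network between the two ends be trained in polynomial time?*

*If not, which ones can?*

## 1.1 Our Result

The answer is governed by
$$\Gamma=\min\{\tau^2,\,1/\tau\}.$$

- At every width from a fixed polynomial up to $e^{\Omega(\Gamma L)}$, gradient flow essentially cannot beat the best constant predictor before time $e^{\Omega(\Gamma L)}$. With centered outputs and balanced labels, gradient descent also stalls.
- On separated data, width $\mathsf{poly}\cdot e^{O(\Gamma L)}$ suffices for linear convergence of gradient flow.

Thus polynomial training breaks down in the window
$$\sqrt{\log L/L}\ \ll\ \tau\ \ll\ L/\log L,$$
which contains the unscaled block $\phi(h+Wh)$. Adding any fixed positive multiple of the identity to the layers of a plain network makes training exponentially slow.

**Our Contributions.** The proof has three parts that may be useful elsewhere.

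- We express the failure of the network to preserve distances as an expected convex-hull area, and find the exact collapse rate in both limits of $\tau$.
- We prove collapse to exponentially small distances at polynomial width, far below the $m^{-1/2}$ accuracy of infinite-width approximations. The bound is uniform over adversarial weight perturbations.
- We show that gradient flow cannot leave the collapsed region for exponentially long.

## 1.2 Other Related Works

Exponential convergence of correlations is known in mean-field theory as the *ordered phase* [13, 14], and it makes the infinite-width tangent kernel ill-conditioned [18]. Residual networks with no ReLU on the skip path have polynomial rates instead [19]. Gadhikar and Burkholz [7] analyze blocks that apply the ReLU after the addition, in a setting where pre-activations are symmetric. Our effect comes from the asymmetry that an identity skip creates. For maxout networks, Tseran and Montúfar [16] observed that tangent vectors align with activations, which is a related phenomenon.

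The exponential-in-depth training lower bounds of [15, 10] concern narrow linear networks. Ours holds at arbitrarily large polynomial width.

We borrow several tools. The recursion (7.1) is Lindley's [11], and one term of its solution was used in [20] to bound norms from below. Lemma 7.1 is a form of the Chevet–Tsirelson formula for the second intrinsic volume [2, 17]. Hermite expansions of correlation maps are standard [4]. From [1] we take the use of nets on blocks of coordinates, the counting of sign changes, and the diagonal representation of ReLU differences.

# 2 Preliminaries

The letters $c,C$ denote positive absolute constants that may change between lines, and $\mathsf{poly}$ denotes a sufficiently large fixed polynomial. For a tuple $W$ of matrices, $\|W\|_2$ is the largest spectral norm and $\|W\|_F$ is the total Frobenius norm.

The data are unit vectors $x_1,\dots,x_n$, of any dimension, with labels $y_i^*\in[-1,1]$. The network has width $m$ and computes
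$$h_0=\phi(Ax),\qquad g_\ell=h_{\ell-1}+\tau W_\ell h_{\ell-1},\qquad h_\ell=\phi(g_\ell)\qquad(1\le\ell\le L),$$
$$u_\ell=h_\ell/\|h_\ell\|,\qquad y=B\,\phi(W_{L+1}u_L).$$
This is the residual network of [1, Appendix C], with scalar output and one normalization added. By homogeneity, normalizing after every block gives the same function. A subscript $i$, as in $u_{i,\ell}$, refers to input $x_i$.

**Definition 2.1.** *At random initialization, the entries of $A,W_1,\dots,W_{L+1}$ are $\mathcal N(0,2/m)$, those of $B\in\mathbb R^{1\times m}$ are $\mathcal N(0,1)$, and all are independent.*

As in [1], we train $W=(W_1,\dots,W_{L+1})$ from its initial value $W^{(0)}$ and keep $A,B$ fixed.

## 2.1 Objective and Gradient

Let $\mathsf{loss}_i=y_i-y_i^*$, and put
$$F(W)=\frac12\sum_i\mathsf{loss}_i^2,\qquad F_{\rm const}=\min_{z\in\mathbb R}\frac12\sum_i(z-y_i^*)^2 .$$
A *gradient flow* is any absolutely continuous curve starting at $W^{(0)}$ with $\dot W\in-\partial F(W)$ almost everywhere, where $\partial$ is the Clarke subdifferential. The function $F$ is locally Lipschitz and semialgebraic wherever it is defined. The chain rule for such functions [5, Section 5] gives $\frac{d}{dt}F=-\|\dot W\|_F^2$ almost everywhere.

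**Fact 2.2.** *In any $G\in\partial F(W)$, the part belonging to row $a$ of $W_{L+1}$ is $B_a\sum_i\mathsf{loss}_i\,\chi_{i,a}\,u_{i,L}$ with $\chi_{i,a}\in[0,1]$. Here $\chi_{i,a}=1$ if $(W_{L+1}u_{i,L})_a>0$, and $\chi_{i,a}=0$ if it is negative.*

# 3 Our Results and Techniques

**Theorem 1** (gradient flow). *Suppose $m\ge\mathsf{poly}(L,\Gamma^{-1})\log(2n)$ and $mn\le e^{c\Gamma L}$. With probability $1-O(1/m)$, for all labels, every gradient flow satisfies*
$$F(W(t))\ge F_{\rm const}-e^{-c\Gamma L}\qquad\text{for all }t\le e^{c\Gamma L}.$$

The inputs may be as well separated as one likes, for instance orthonormal.

For discrete steps we use the common convention of subtracting the initial output. Let $F^\circ(W)=\frac12\sum_i\big(y_i(W)-y_i(W^{(0)})-y_i^*\big)^2$.

**Theorem 2** (gradient descent). *Under the same assumptions, let $\sum_iy_i^*=0$ and $\eta\le1/(\mathsf{poly}(\Gamma^{-1})\,mn)$. With probability $1-O(1/m)$, gradient descent with learning rate $\eta$ lowers $F^\circ$ by at most $e^{-c\Gamma L}$ during its first $e^{c\Gamma L}$ iterations.*

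The exponent $\Gamma L$ is optimal up to a constant.

**Theorem 3** (convergence). *Suppose $\|x_i-x_j\|\ge\delta$ for $i\ne j$, where $\delta\le1$, and $m\ge\mathsf{poly}(n,L,\delta^{-1},\Gamma^{-1})\,e^{C\Gamma L}$. With probability $1-O(1/m)$, every gradient flow satisfies $F(W(t))\le e^{-\lambda mt}F(W^{(0)})$, where $\lambda=e^{-O(\Gamma L)}/\mathsf{poly}(n,L,\delta^{-1})$.*

**Corollary 3.1** (dichotomy). *Let $n,\delta^{-1},\tau,\tau^{-1}$ be polynomially bounded in $L$, and let the labels be $\pm1$ with both signs present. At every sufficiently large polynomial width, the following hold with high probability.*

- *If $\Gamma L=O(\log L)$, gradient flow reaches loss $\varepsilon$ in time $\mathsf{poly}(L)\log(2/\varepsilon)$.*
- *If $\Gamma L/\log L\to\infty$, the loss stays above $1/2$ for superpolynomial time.*

This follows from Theorems 1 and 3, because $F_{\rm const}\ge1$ for such labels.

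# 4 Conceptual Messages and Technical Theorems

## 4.1 All Inputs Collapse, Throughout a Ball

A key lemma of [1] says that hidden layers keep distinct inputs separated. Here the opposite holds.

**Theorem 4** (collapse). *There is $\omega=1/\mathsf{poly}(\Gamma^{-1})$ with the following property. If $m\ge\mathsf{poly}(L,\Gamma^{-1})\log(2n)$, then with probability at least $1-e^{-m/\mathsf{poly}(L,\Gamma^{-1})}$, every $W$ with $\|W-W^{(0)}\|_2\le\omega$ satisfies*
$$\|u_{i,\ell}-u_{j,\ell}\|\le8e^{-c\Gamma\ell}\qquad\text{for all }i,j\text{ and }\ell\le L.$$

For fixed $\tau$ the radius is a constant. By comparison, the trajectories in [1] move by only $\mathsf{poly}/\sqrt m$. At the widths of Theorem 1, *any* algorithm that fits two opposite labels must leave this constant ball.

## 4.2 The Rate of Collapse

At initialization, $\langle u_L(x),u_L(x')\rangle$ converges as $m\to\infty$ to a limit $\kappa_L$ (Lemma 8.1). The squared Lipschitz constant of the infinite-width feature map is
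$$\rho_L=\sup_{\langle x,x'\rangle\in[-1,1)}\frac{1-\kappa_L}{1-\langle x,x'\rangle}.$$
For the plain network it equals $1$ at every depth.

**Theorem 5** (rate).

*(a) For all $\tau$ and $L$, we have $ce^{-4\Gamma L}\le\rho_L\le2e^{-c\Gamma L}$.*

*(b) As $\tau\to\infty$, we have $\log(1/\rho_L)=(1+o(1))\,L/(\pi\tau)$.*

*(c) As $\tau\to0$ with $\tau^2L\to\infty$, we have $\log(1/\rho_L)=(2\beta+o(1))\,\tau^2L$. Here $\beta\approx0.791$ is the unique root in $(0,1)$ of*
$$I(\beta):=\frac2\pi\int_0^1z^{-\beta}\arcsin\sqrt z\,dz=1.$$

# 5 Proof Overview

**Step 1: one neuron.** Followed through depth, a neuron performs a random walk reflected at zero. Its value $H$ is a maximum of linear forms in Gaussian variables. The signal is governed by $\mathbb EH^2$, and differences between inputs by $\mathbb E\|\nabla H\|^2$. The gap between these quantities is an expected area. A plain ReLU is a maximum of only two forms, so its area is zero.

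**Step 2: contraction at finite width.** The full Jacobian does not contract, because it carries the signal itself. We project out the signal direction and condition on the forward pass. The remaining matrices are fresh Gaussians, and they satisfy the inequality of Step 1 with small *relative* errors.

**Step 3: adversarial perturbation.** Step 2 tolerates arbitrary changes to a small fraction of the gates. This gives contraction in a tube around each trajectory. Step 1 brings all inputs into the same tube.

**Step 4: training.** Gradient flow fits the mean label while moving a distance $\widetilde O(m^{-1/2})$. After that, only an exponentially small decrease of the loss is available inside the ball. So leaving the ball takes exponential time.

# 6 Extensions and Limits

**Deeper branches.** Section 6 of [1] also lists the block $\phi(h+\tau W'\phi(Wh))$ and its three-layer analogue. At infinite width, an inner plain layer preserves norms, and its correlation map has slope one at $1$. So recursion (7.5) and Theorem 5 are unchanged. We prove the finite-width theorems only for one-layer branches.

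**What is not covered.** Theorem 4 concerns directions, so it holds with or without normalization. Theorems 1–3 use the normalized output. We prove no time lower bound for SGD or for uncentered discrete gradient descent. He et al. [9] found empirically that a ReLU after the addition slows the training of very deep networks. This agrees with our results, but their networks use batch normalization, which we do not model.

# Detailed Proofs

- Section 7 analyzes one neuron at infinite width.
- Section 8 treats finite width at initialization.
- Section 9 proves Theorem 4.
- Sections 10–13 prove Theorems 1, 2, 3 and 5.

# 7 A Single Neuron

Let $\xi_0,\xi_1,\dots$ be independent standard Gaussians. Given steps $s=(s_0,\dots,s_\ell)$, put $H_{-1}=0$ and
$$H_\ell(s,\xi)=\phi(H_{\ell-1}+s_\ell\xi_\ell)=\max_{0\le b\le\ell+1}\ \sum_{j=b}^\ell s_j\xi_j.\tag{7.1}$$
The bounds $H_\ell\ge\phi(\sum_js_j\xi_j)$ and $\phi(z)^2\le z^2$ give
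$$\tfrac12\|s\|^2\le\mathbb EH_\ell^2\le\|s\|^2.\tag{7.2}$$
Unless stated otherwise, the steps are defined by $s_0^2=2$, $q_\ell=\mathbb EH_\ell^2$ and $s_{\ell+1}^2=2\tau^2q_\ell$. With $V_\ell=\sum_{j\le\ell}s_j^2$, we have
$$V_\ell/2\le q_\ell\le V_\ell,\qquad1+\tau^2\le V_{\ell+1}/V_\ell\le1+2\tau^2.\tag{7.3}$$
Almost surely, $\partial H_\ell/\partial\xi_j=s_j\mathbb 1[H_j,\dots,H_\ell>0]$. Define
$$p_{j,\ell}=\Pr[H_j,\dots,H_\ell>0],\qquad K_{j,\ell}=s_j^2\,p_{j,\ell}/q_\ell.$$

Let the standard Gaussian pairs $(\xi_j,\xi_j')$ be independent, with correlations $\kappa_{j-1}$. The Hermite expansion of $H_\ell$ gives
$$\Psi_\ell(\kappa_{-1},\dots,\kappa_{\ell-1}):=\frac{\mathbb E[H_\ell(s,\xi)H_\ell(s,\xi')]}{q_\ell}=\sum_\alpha w_\alpha\prod_{j=0}^\ell\kappa_{j-1}^{\alpha_j},\tag{7.4}$$
where $w_\alpha\ge0$, $\sum_\alpha w_\alpha=1$ and $\sum_\alpha\alpha_jw_\alpha=K_{j,\ell}$. In particular, $\Psi_\ell$ is $K_{j,\ell}$-Lipschitz in $\kappa_{j-1}$.

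Start from $\kappa_{-1}=\langle x,x'\rangle$ and set $\kappa_\ell=\Psi_\ell(\kappa_{-1},\dots,\kappa_{\ell-1})$. Then $\kappa_\ell$ is a power series in $\kappa_{-1}$ whose coefficients are nonnegative and sum to one. So $\rho_\ell$ is its derivative at $1$, and
$$\rho_{-1}=1,\qquad\rho_\ell=\sum_{j=0}^\ell K_{j,\ell}\,\rho_{j-1}.\tag{7.5}$$

## 7.1 The Area Identity

**Lemma 7.1** (area). *Let $H(\xi)=\max_{v\in\mathcal A}\langle v,\xi\rangle$ with $\mathcal A$ finite, and let $\xi,\zeta$ be independent standard Gaussian vectors. Then*
$$\mathbb EH^2-\mathbb E\|\nabla H\|^2=\frac1\pi\,\mathbb E\operatorname{area}\big(\operatorname{conv}\{(\langle v,\xi\rangle,\langle v,\zeta\rangle):v\in\mathcal A\}\big).$$

*Proof.* Put $\xi_\theta=\xi\cos\theta+\zeta\sin\theta$. The polygon has support function $f(\theta)=H(\xi_\theta)$, so its area is $\frac12\int_0^{2\pi}(f^2-f'^2)\,d\theta$. We have $f'(\theta)=\langle\nabla H(\xi_\theta),\xi_{\theta+\pi/2}\rangle$, and $\xi_\theta,\xi_{\theta+\pi/2}$ are independent standard Gaussians. Taking expectations proves the claim. □

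For $H_\ell$, the polygon is the convex hull of a planar Gaussian walk. For any $0\le b\le\ell$ it contains a triangle spanned by two independent Gaussian vectors, with coordinate variances $V_b$ and $V_\ell-V_b$. A standard Gaussian $2\times2$ matrix has $\mathbb E|\det|=1$. Hence
$$1-\sum_jK_{j,\ell}\ \ge\ \frac{\sqrt{V_b(V_\ell-V_b)}}{2\pi V_\ell}\ \ge\ 0.\tag{7.6}$$

## 7.2 Contraction and Separation

**Lemma 7.2** (contraction). *Let $\gamma=c_0\Gamma$ for a small absolute constant $c_0$. Then $e^{2\gamma}\le1+\tau^2$, and there is a sequence $(\bar\rho_\ell)_{\ell\ge-1}$ with $\bar\rho_{-1}=1$ such that:*

*(a) $e^{-\gamma(\ell-b)}\le\bar\rho_\ell/\bar\rho_b\le2e^{-\gamma(\ell-b)}$ for $b\le\ell$;*

*(b) $\sum_jK_{j,\ell}\,\bar\rho_{j-1}\le\bar\rho_\ell$ and $\sum_j(s_j^2/q_\ell)\,\bar\rho_{j-1}\le3\bar\rho_\ell$.*

*In particular, $\rho_\ell\le\bar\rho_\ell\le2e^{-\gamma\ell}$.*

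*Proof.* The first claim follows from $\Gamma\le\min\{1,\tau^2\}$.

Let $\ell_0=\lceil\tau^{-2}\rceil$. For $\ell\ge\ell_0$, (7.3) gives $2\le V_\ell/V_{\ell-\ell_0}\le C\max\{1,\tau^2\}$. So (7.6) yields
$$\sum_jK_{j,\ell}\le1-c\min\{1,1/\tau\}\qquad(\ell\ge\ell_0).$$
Also $V_{\ell-i}/q_\ell\le2(1+\tau^2)^{-i}$. Summing by parts, for every $\ell$,
$$\sum_{j=0}^\ell\frac{s_j^2}{q_\ell}\big(e^{\gamma(\ell-j+1)}-1\big)=(e^\gamma-1)\sum_{i=0}^\ell e^{\gamma i}\frac{V_{\ell-i}}{q_\ell}\le\frac{C\gamma}{\min\{1,\tau^2\}}=Cc_0\min\{1,1/\tau\}.$$
Recall that $K_{j,\ell}\le s_j^2/q_\ell$. For small $c_0$ we conclude that $\sum_jK_{j,\ell}e^{\gamma(\ell-j+1)}\le1$ when $\ell\ge\ell_0$, and that $\sum_j(s_j^2/q_\ell)e^{\gamma(\ell-j+1)}\le3$ always.

Take $\bar\rho_\ell=\exp(-\gamma\max\{0,\ell+1-\ell_0\})$. Part (a) holds because $\gamma\ell_0\le2c_0$. Part (b) follows from the two bounds just proved, using (7.6) when $\ell<\ell_0$. □

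**Lemma 7.3** (separation). *We have $1-\kappa_L\ge ce^{-4\Gamma L}\min\{1-\kappa_{-1},L^{-2}\}$.*

*Proof.* Write $d_\ell=1-\kappa_\ell$.

*Case $\tau\le1$.* Gaussian integration by parts gives $\mathbb E[H_L\xi_0]=s_0p_{0,L}$. Keeping only this Hermite term in the expansion of $1-\Psi_L$ gives $d_L\ge2p_{0,L}^2\,d_{-1}/q_L$.

The walk stays positive if $H_0\ge1$ and the partial sums of the later steps stay above $-1$. Embed these sums in a Brownian motion. The reflection principle gives $p_{0,L}\ge cV_L^{-1/2}$. Thus $d_L\ge cV_L^{-2}d_{-1}\ge ce^{-4\tau^2L}d_{-1}$.

*Case $\tau\ge1$.* Let $\psi(d)=\mathbb E(\phi(\xi)-\phi(\xi'))^2$ for standard Gaussians of correlation $1-d$. The arc-cosine formula [3] reads
$$\psi(1-\cos\theta)=1-\cos\theta-(\sin\theta-\theta\cos\theta)/\pi.$$
So $\psi$ is increasing and $\psi(d)\ge d(1-C\sqrt d)$. Also $d_0=\psi(d_{-1})$.

For $\ell\ge1$ we have $\kappa_{\ell-1}\ge0$, so (7.4) gives $\kappa_\ell\le\Psi_\ell(1,\dots,1,\kappa_{\ell-1})$. Since $H_{\ell-1}\ge0$,
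$$2q_\ell d_\ell\ge\mathbb E\big(\phi(H_{\ell-1}+s_\ell\xi_\ell)-\phi(H_{\ell-1}+s_\ell\xi_\ell')\big)^2\ge s_\ell^2\,\psi(d_{\ell-1}).$$
From $H_\ell\le H_{\ell-1}+s_\ell\phi(\xi_\ell)$ we get $q_\ell\le(1+\tau)^2q_{\ell-1}$. Hence $d_\ell\ge e^{-2/\tau}\psi(d_{\ell-1})$. Finally, $\psi(d)\ge(1-\frac1{2L+2})d$ for $d\le cL^{-2}$. Induction and monotonicity give $d_L\ge\frac12e^{-2L/\tau}\min\{d_{-1},cL^{-2}\}$. □

# 8 Properties at Random Initialization

In this section and the next, $W$ denotes the initial weights. Fix an input $x$, and write $u_{-1}=x$ and $W_0=A$. The vectors
$$\xi_\ell=\sqrt{m/2}\;W_\ell u_{\ell-1}\qquad(0\le\ell\le L)$$
are independent standard Gaussians in $\mathbb R^m$. (If a vector to be normalized is zero, use a fixed unit vector instead.) Let $\xi^a$ be the sequence of their $a$-th coordinates. Then
$$\sqrt m\,(h_\ell)_a=H_\ell(\hat s,\xi^a),\qquad\text{where }\hat s_0=\sqrt2,\quad\hat s_j=\sqrt2\,\tau\|h_{j-1}\|.$$
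We compare the network with the *ideal pre-activations*
$$(\bar g_\ell)_a=\frac{H_{\ell-1}(s,\xi^a)+s_\ell\xi_\ell^a}{\sqrt{mq_\ell}},$$
which are independent across $a$. Let $\bar D_\ell=\operatorname{diag}(\mathbb 1[\bar g_\ell>0])$.

## 8.1 Forward Propagation

**Lemma 8.1** (tracking). *Fix unit vectors $x,x'$ and $\epsilon\in(0,1/10]$, and let $m\ge\mathsf{poly}(L,\epsilon^{-1})$. With probability at least $1-e^{-m/\mathsf{poly}(L,\epsilon^{-1})}$, in every layer,*
$$\big|\|h_\ell\|/\sqrt{q_\ell}-1\big|\le\epsilon,\qquad\|g_\ell/\sqrt{q_\ell}-\bar g_\ell\|\le\epsilon,\qquad|\langle u_\ell,u_\ell'\rangle-\kappa_\ell|\le\epsilon.$$

*Proof.* Put $\epsilon_1=c\epsilon L^{-5/2}$. Let $\hat\theta_j$ be the angle between $u_{j-1}$ and $u_{j-1}'$. We may write $\xi_j'=\xi_j\cos\hat\theta_j+\zeta_j\sin\hat\theta_j$, where all $\xi_j,\zeta_j$ are independent standard Gaussians.

For arbitrary steps $\sigma,\sigma'$ of norm at most one, and arbitrary angles $\theta$, consider
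$$f(\xi,\zeta)=H_\ell(\sigma,\xi)\,H_\ell\big(\sigma',(\xi_j\cos\theta_j+\zeta_j\sin\theta_j)_j\big).$$
Each factor is $1$-Lipschitz in a Gaussian vector and has second moment at most one. So $f$ has sub-exponential norm $O(1)$. Moreover, $f$ is $O(\|\xi\|^2+\|\zeta\|^2)$-Lipschitz in its $O(L)$ parameters.

Apply Bernstein's inequality on a net of size $(L/\epsilon_1)^{O(L)}$. With probability at least $1-e^{-c\epsilon_1^2m}$, we get $\frac1m\sum_a(\|\xi^a\|^2+\|\zeta^a\|^2)=O(L)$ and, using homogeneity,
$$\Big|\frac1m\sum_af(\xi^a,\zeta^a)-\mathbb Ef\Big|\le\epsilon_1\|\sigma\|\|\sigma'\|\qquad\text{for all }\ell,\sigma,\sigma',\theta.\tag{8.1}$$
Assume the same with $x$ and $x'$ exchanged.

*Norms.* Let $N(\sigma)=(\mathbb EH_\ell(\sigma,\xi)^2)^{1/2}$. By (8.1) and (7.2), $\|h_\ell\|=e^{\pm2\epsilon_1}N(\hat s)$. The function $N^2$ is convex and even in each coordinate, so $N$ is nondecreasing on the positive orthant. It is also homogeneous of degree one. Induction therefore gives $\|h_\ell\|=e^{\pm2(\ell+1)\epsilon_1}\sqrt{q_\ell}$.

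*Pre-activations.* It follows that $\|\hat s-s\|=O(L\epsilon_1\sqrt{q_\ell})$ on the first $\ell+1$ steps. By (7.1), this changes the $a$-th pre-activation by at most $\|\hat s-s\|\|\xi^a\|/\sqrt m$. Summing squares proves the second claim.

*Correlations.* Apply (8.1) at $(\hat s,\hat s',\hat\theta)$, and then replace $\hat s,\hat s'$ by $s$. This shows that $\hat\kappa_\ell=\langle u_\ell,u_\ell'\rangle$ is within $O(L^{3/2}\epsilon_1)$ of $\Psi_\ell(\hat\kappa_{-1},\dots,\hat\kappa_{\ell-1})$. By (7.6), $\Psi_\ell$ is $1$-Lipschitz in the maximum norm. So the errors add up to $O(L^{5/2}\epsilon_1)$. □

## 8.2 Intermediate Layers

For a large absolute constant $C_1$, fix
$$k=\lceil C_1\gamma^{-2}\rceil,\qquad r=k^{-12},\qquad\omega=k^{-17}.$$
The constants hidden in $O(\cdot)$ below do not depend on $C_1$. Let
$$P_\ell=I-u_\ell u_\ell^\top,\qquad M_\ell=\sqrt{q_{\ell-1}/q_\ell}\,(I+\tau W_\ell).$$
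Call a diagonal matrix $E_\ell$ *admissible* if its entries lie in $[0,1]$ and it differs from $\bar D_\ell$ in at most $m/k^6$ entries.

**Lemma 8.2** (projected products). *Let $m\ge\mathsf{poly}(L,k)$. With probability at least $1-e^{-m/\mathsf{poly}(k)}$, for all admissible $E_1,\dots,E_L$, the matrices $T_\ell=P_\ell E_\ell M_\ell P_{\ell-1}$ satisfy*
$$\|T_\ell\cdots T_{b+1}\|_2\le k^3e^{-\gamma(\ell-b)/4}\qquad(0\le b\le\ell\le L).$$

*Proof.* The norm is convex in each diagonal entry, so it suffices to treat entries in $\{0,1\}$. We first consider $\ell-b\le k$.

Condition on all the $\xi_\ell$. This fixes every $P_\ell$ and $\bar D_\ell$. By Hoeffding's inequality we may assume that $\operatorname{rank}(\bar D_\ell\cdots\bar D_j)\le(p_{j,\ell}+1/k)m$ for all $j\le\ell$.

The weights can be generated in order as $W_\ell=\sqrt{2/m}\,\xi_\ell u_{\ell-1}^\top+G_\ell P_{\ell-1}$. Here the $G_\ell$ are independent matrices with $\mathcal N(0,2/m)$ entries, independent of all the $\xi_\ell$.

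*One vector.* Fix the $E_\ell$ and a unit vector $v$. Put $z_b=P_bv$ and $z_\ell=T_\ell z_{\ell-1}$. Then $W_\ell z_{\ell-1}=\sqrt{2/m}\,\|z_{\ell-1}\|\zeta_\ell$ for independent standard Gaussian vectors $\zeta_\ell$. Let $Q_{j,\ell}=P_\ell E_\ell\cdots P_jE_j$. Unrolling the skip connections gives
$$z_\ell=\sqrt{\frac{q_b}{q_\ell}}\;w_b+\sum_{j=b+1}^\ell\frac{s_j\|z_{j-1}\|}{\sqrt{q_\ell}}\;w_j,\qquad w_b=Q_{b+1,\ell}z_b,\quad w_j=\frac{Q_{j,\ell}\zeta_j}{\sqrt m}.$$
The matrices $Q_{j,\ell}$ are fixed and have norm at most one. Each $P_j$ is a rank-one modification of $I$, so
$$\operatorname{rank}Q_{j,\ell}\le(p_{j,\ell}+1/k)m+k\cdot m/k^6+k\le(p_{j,\ell}+3/k)m.$$
The expected Gram matrix of $w_b,\dots,w_\ell$ is therefore diagonal. Its first entry is at most $1$, and its $j$-th entry is at most $p_{j,\ell}+3/k$.

By Bernstein's inequality, with probability $1-O(k^3)e^{-cm/k^4}$, all Gram entries for all $\ell\le b+k$ are within $k^{-2}$ of their means. The error in operator norm is then at most $2/k$. This bound applies to every choice of coefficients, including ones that depend on the $\zeta_j$. Hence
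$$\|z_\ell\|^2\le\frac{2q_b}{q_\ell}+\sum_{j=b+1}^\ell\Big(p_{j,\ell}+\frac5k\Big)\frac{s_j^2}{q_\ell}\|z_{j-1}\|^2 .$$
Put $Z_\ell=\|z_\ell\|^2\bar\rho_b/\bar\rho_\ell$. Lemma 7.2 and (7.3) give
$$Z_\ell\le4+(1+15/k)\max_{b\le j<\ell}Z_j.$$
So $Z_\ell=O(k)$, and $\|z_\ell\|^2\le Cke^{-\gamma(\ell-b)}$.

*All vectors and gates.* Partition the coordinates into $O(k^4)$ blocks of size at most $c'm/k^4$, with $c'$ small. Take a $1/2$-net of the unit sphere of each block. The number of admissible $0/1$ sequences of length $k$ is $\exp(O(mk^{-5}\log k))$. So a union bound covers all net points, all such sequences and all $b$.

Splitting an arbitrary vector into blocks costs a factor $O(k^2)$, by Cauchy–Schwarz. Thus
$$\|T_\ell\cdots T_{b+1}\|_2\le k^3e^{-\gamma(\ell-b)/2}\qquad(\ell-b\le k).$$
Since $\gamma k\ge\sqrt k$, a product of exactly $k$ factors has norm at most $e^{-\gamma k/4}$. Cutting a longer product into such pieces and one remainder finishes the proof. □

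**Corollary 8.3.** *On the same event, any matrices $J_\ell=T_\ell+R_\ell$ with $\|R_\ell\|_2=O(r)$ satisfy $\|J_\ell\cdots J_{b+1}\|_2\le k^3e^{-\gamma(\ell-b)/8}$. Consequently, if $z_0=0$ and $z_\ell=J_\ell z_{\ell-1}+O(\mu)$, then $\|z_\ell\|\le k^4\mu$.*

*Proof.* Expand the product. A term with $j$ factors $R$ contains $j+1$ products of $T$'s, some possibly empty. The total is at most $k^3(e^{-\gamma/4}+O(k^3r))^{\ell-b}$, and $k^3r\ll\gamma$. The second claim follows by summing a geometric series, using $1/\gamma\le\sqrt k$. □

# 9 Theorem 4: Collapse under Adversarial Perturbations

Assume Lemma 8.1 with $\epsilon=r^2/16$ for all pairs of inputs, and Lemma 8.2 for all inputs. Assume also that $\|W_\ell\|_2\le3$ for $1\le\ell\le L+1$.

Since $q_\ell/s_\ell^2\le1+1/(2\tau^2)\le k$, each coordinate of $\sqrt m\,\bar g_\ell$ has density at most $k$. By Hoeffding's inequality we may assume, for every input and layer,
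$$\#\{a:|(\bar g_\ell)_a|\le k^{-8}/\sqrt m\}\le3m/k^7.\tag{9.1}$$
These events hold together with the stated probability. The rest of the argument is deterministic.

Let $\|\widetilde W-W\|_2\le\omega$, and mark perturbed quantities with a tilde. Since $q_{\ell-1}/q_\ell\le2/(1+\tau^2)$, we have $\|M_\ell\|_2=O(1)$ and $\|\widetilde M_\ell-M_\ell\|_2\le2\|\widetilde W-W\|_2$. By homogeneity, $\tilde u_\ell=\Phi_\ell(\tilde u_{\ell-1})$, where
$$\Phi_\ell(v)=\phi(\widetilde M_\ell v)\big/\|\phi(\widetilde M_\ell v)\|.$$

**Claim 9.1.** *If $v,v'$ are unit vectors within distance $r$ of $u_{\ell-1}$, then $\Phi_\ell(v)-\Phi_\ell(v')=J_\ell(v-v')$ for a matrix $J_\ell$ as in Corollary 8.3.*

*Proof.* By Lemma 8.1, the vectors $\widetilde M_\ell v$ and $\widetilde M_\ell v'$ are within $O(r)$ of $\bar g_\ell$. Their images under $\phi$ are within $O(r)$ of $u_\ell$, so $\Phi_\ell$ is defined at both points.

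By (9.1), both vectors have strictly the same sign as $\bar g_\ell$ outside a set of at most $3m/k^7+O(r^2k^{16})m\le m/k^6$ coordinates. Hence
$$\phi(\widetilde M_\ell v)-\phi(\widetilde M_\ell v')=E_\ell\widetilde M_\ell(v-v')$$
for an admissible $E_\ell$.

Within distance $O(r)$ of $u_\ell$, the derivative of $z\mapsto z/\|z\|$ is $P_\ell+O(r)$. Finally, $v-v'$ is orthogonal to $v+v'$, so $|\langle v-v',u_{\ell-1}\rangle|\le r\|v-v'\|$. Inserting $P_{\ell-1}$ and replacing $\widetilde M_\ell$ by $M_\ell$ therefore costs $O(r)\|v-v'\|$. □

*Each trajectory is stable.* We have $\tilde u_0=u_0$. As long as $\|\tilde u_{\ell-1}-u_{\ell-1}\|\le r$, Claim 9.1 gives
$$\tilde u_\ell-u_\ell=J_\ell(\tilde u_{\ell-1}-u_{\ell-1})+O(\|\widetilde W-W\|_2).$$
By Corollary 8.3 and induction, for every input and layer,
$$\|\tilde u_\ell-u_\ell\|\le k^4\|\widetilde W-W\|_2\le r/4.\tag{9.2}$$

*Two trajectories merge.* Lemmas 7.2 and 8.1 give $\|u_\ell-u_\ell'\|^2\le8e^{-\gamma\ell}+r^2/8$. Let $\ell_1$ be the least integer with $e^{-\gamma\ell_1}\le r^2/64$. For $\ell<\ell_1$, this bound and (9.2) already give $\|\tilde u_\ell-\tilde u_\ell'\|\le8e^{-\gamma\ell/2}$.

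For $\ell\ge\ell_1$ we have $\|u_\ell-u_\ell'\|\le r/2$. So $\tilde u_\ell$ and $\tilde u_\ell'$ are both within $r$ of $u_\ell$, and within $r$ of each other. Claim 9.1 now applies to their difference with no additive error:
$$\|\tilde u_\ell-\tilde u_\ell'\|\le k^3e^{-\gamma(\ell-\ell_1)/8}\,r\le e^{-\gamma\ell/8}.$$
The last step uses $e^{\gamma\ell_1/8}=O(k^3)$. This proves Theorem 4, with the bound $8e^{-\gamma\ell/8}$. □

# 10 Theorem 1: Lower Bound for Gradient Flow

Work on the event of Section 9. Let $\mathcal B$ be the ball $\|W-W^{(0)}\|_2\le\omega$, and put
$$\theta=8e^{-\gamma L/8},\qquad\varepsilon=30n\sqrt m\,\theta.$$
By taking the constant $c$ in the theorem small, we can make $\theta$ smaller than any fixed power of $1/(mn)$.

With probability $1-O(1/m)$, the following also hold at initialization: $\|B\|\le2\sqrt m$, $|y_1|\le\log m$, and at least $m/20$ rows $a$ satisfy both $|B_a|\ge1$ and $(W_{L+1}u_{1,L})_a\ge1/\sqrt m$.

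*The loss in $\mathcal B$.* Theorem 4 gives $|y_i-y_j|\le8\sqrt m\,\theta\le1$. Let $\mu$ be the mean of the $\mathsf{loss}_i$. Then $|\mathsf{loss}_i-\mu|\le3$, and
$$\big|F-F_{\rm const}-\tfrac n2\mu^2\big|\le20n\sqrt m\,\theta.\tag{10.1}$$
In particular, $F\ge F_{\rm const}-\varepsilon$ throughout $\mathcal B$.

*The gradient in $\mathcal B$.* By (9.2), the vector $W_{L+1}u_{1,L}$ moves by at most $4k^4\omega\le1/20$. So at least $m/25$ of the rows above keep a pre-activation of at least $1/(2\sqrt m)$ on $x_1$. Since $4\theta<1/(2\sqrt m)$, these rows are strictly active on every input. Also,
$$\Big\|\sum_i\mathsf{loss}_i\,u_{i,L}\Big\|=\Big\|\mu\sum_iu_{i,L}+\sum_i(\mathsf{loss}_i-\mu)(u_{i,L}-u_{1,L})\Big\|\ge\frac{n|\mu|}2-3n\theta.$$
By Fact 2.2 and (10.1), every $G\in\partial F(W)$ satisfies
$$\|G\|_F^2\ge\frac m{25}\Big(\frac{n^2\mu^2}8-9n^2\theta^2\Big)\ge\frac{mn}{100}\,\Delta,\qquad\text{where }\Delta=F-F_{\rm const}-\varepsilon.$$

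*The trajectory.* Follow the flow until it first leaves $\mathcal B$. While $\Delta>0$,
$$\frac d{dt}\sqrt\Delta=-\frac{\|\dot W\|_F^2}{2\sqrt\Delta}\le-\frac{\sqrt{mn}}{20}\|\dot W\|_F.$$
Initially $\Delta\le O(n\log^2m)$. So this part of the path has length $O(\log m/\sqrt m)\le\omega/4$.

Once $\Delta\le0$, the loss can fall by at most $2\varepsilon$ more inside $\mathcal B$. By Cauchy–Schwarz, the further distance covered by time $t$ is at most $\sqrt{2\varepsilon t}$. The flow therefore stays in $\mathcal B$ until time $\omega^2/(8\varepsilon)$.

Since $\omega^2\ge1/m$, for small $c$ this time exceeds $e^{c\Gamma L}$, and $\varepsilon\le e^{-c\Gamma L}$. □

# 11 Theorem 2: Lower Bound for Gradient Descent

Keep the notation of Section 10. In $\mathcal B$, the centered outputs of any two inputs differ by at most $16\sqrt m\,\theta$. Since $\sum_iy_i^*=0$, expanding the square gives
$$F^\circ(W)\ge F^\circ(W^{(0)})-\varepsilon.\tag{11.1}$$

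*No gate changes nearby.* At initialization, given the earlier layers, each coordinate of $M_\ell u_{i,\ell-1}$ or of $W_{L+1}u_{i,L}$ is Gaussian with variance at least $1/(km)$. With probability $1-O(1/m)$, all of them exceed $(mn)^{-4}$ in absolute value. By (9.2), no gate changes in the Frobenius ball $\mathcal B'\subset\mathcal B$ of radius $(mn)^{-5}$.

*Smoothness.* In $\mathcal B'$ each layer map is smooth, with first and second derivatives $O(1)$ in $(v,W_\ell)$. Its derivative in $v$ is a matrix $J_\ell$ as in Corollary 8.3. On directions tangent to the sphere this is Claim 9.1. On the radial direction the derivative is zero, while $T_\ell$ is $O(r)$.

Differentiate along a line in weight space of unit Frobenius speed:
$$\dot u_\ell=J_\ell\dot u_{\ell-1}+O(1),\qquad\ddot u_\ell=J_\ell\ddot u_{\ell-1}+O\big(1+\|\dot u_{\ell-1}\|^2\big).$$
Corollary 8.3 gives $\|\dot u_\ell\|\le k^4$ and $\|\ddot u_\ell\|\le k^{12}$. Hence $|\dot y_i|=O(k^4\sqrt m)$ and $|\ddot y_i|=O(k^{12}\sqrt m)$. The residuals are at most $2$ in $\mathcal B'$, so the Hessian of $F^\circ$ has norm at most $k^9mn$ there.

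*The trajectory.* Let $\eta\le1/(k^9mn)$, and interpolate the iterates linearly, with one unit of time per step. While the path is in $\mathcal B'$, the descent lemma applies to each full or partial step. With (11.1) it gives $\int_0^t\|\dot W\|_F^2\le2\eta\varepsilon$.

So the distance covered is at most $\sqrt{2\eta\varepsilon t}$. For small $c$ and $t\le e^{c\Gamma L}$, this is less than $(mn)^{-5}$. The path stays in $\mathcal B'$, and (11.1) finishes the proof. □

# 12 Theorem 3: Convergence Rate

By Lemmas 7.3 and 8.1, the initial vectors $u_i=u_{i,L}$ are pairwise at distance at least $\delta'=c\delta e^{-2\Gamma L}/L$. They are nonnegative, so $\langle u_i,u_j\rangle\in[0,1-\delta'^2/2]$ for $i\ne j$.

*The kernel of the last layer.* We use the standard argument by Hadamard powers (see [12]). For a standard Gaussian vector $w$ and $z=\langle u_i,u_j\rangle$, put
$$\Theta_{ij}=z\Pr[\langle w,u_i\rangle>0,\ \langle w,u_j\rangle>0]=z\Big(\frac14+\frac{\arcsin z}{2\pi}\Big).$$
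This series in $z$ has nonnegative coefficients, and the coefficient of $z^{2p}$ is at least $cp^{-3/2}$.

Take $p=\lceil\log(2n)/\delta'^2\rceil$. The matrix $(\langle u_i,u_j\rangle^{2p})$ has unit diagonal, and its other entries are at most $1/(2n)$. All other Hadamard powers are positive semidefinite. Hence $\Theta\succeq\lambda_0I$ with $\lambda_0=cp^{-3/2}$.

Let $S=\{a:|B_a|\ge1\}$. By Hoeffding's inequality, with high probability $|S|\ge m/4$ and the initial gates satisfy
$$\sum_{a\in S}\Big\|\sum_iv_i\chi_{i,a}u_i\Big\|^2\ge\frac{\lambda_0m}8\|v\|^2\qquad\text{for all }v\in\mathbb R^n.\tag{12.1}$$

*Perturbation.* Let $\omega'=\min\{\omega,\ ck^{-4}(\lambda_0/n)^{3/2}\}$ and $\alpha=4k^4\omega'$. Within distance $\omega'$ of initialization, (9.2) shows that each $u_i$ and each $W_{L+1}u_i$ moves by at most $\alpha$.

With high probability, at most $2\alpha^{2/3}m$ coordinates of each $W_{L+1}u_i$ start within $\alpha^{2/3}/\sqrt m$ of zero. At most $\alpha^{2/3}m$ other coordinates can reach zero. So each matrix $\chi_iu_i^\top$ changes by at most $3\alpha^{1/3}\sqrt m$ in Frobenius norm. By the choice of $\omega'$, (12.1) persists with $32$ in place of $8$.

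*Convergence.* Fact 2.2 now gives $\|G\|_F^2\ge\lambda_0mF/16$ for all subgradients in this ball. There, $F$ decays at rate $\lambda_0m/16$, and the path has length at most $8\sqrt{F(W^{(0)})/(\lambda_0m)}$.

With high probability $F(W^{(0)})=O(n\log^2m)$. At the stated width the path length is less than $\omega'$, so the flow never leaves the ball. Take $\lambda=\lambda_0/16$. □

# 13 Theorem 5: The Rate of Collapse

**(a)** The upper bound is Lemma 7.2. The lower bound is Lemma 7.3 with $\kappa_{-1}\to1$.

**(b)** For $\ell\ge1$, put $X=H_{\ell-1}/\sqrt{2q_{\ell-1}}$. Then $\mathbb EX^2=1/2$ and $H_\ell=s_\ell\phi(\xi_\ell+X/\tau)$. The same identity one layer earlier shows that $X$ is within $O(1/\tau)$ of $\phi(\xi_{\ell-1})$ in $L^2$; for $\ell=1$ they are equal. So $\mathbb EX=(2\pi)^{-1/2}+O(1/\tau)$.

Taylor expansion gives, uniformly in $\ell$,
$$p_{\ell,\ell}=\frac12+\frac1{2\pi\tau}+O(\tau^{-2}),\qquad\frac{q_\ell}{s_\ell^2}=\frac12+\frac1{\pi\tau}+O(\tau^{-2}).$$
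Thus $K_{\ell,\ell}=1-1/(\pi\tau)+O(\tau^{-2})$. In particular, $\rho_\ell\ge\rho_{\ell-1}/2$ for large $\tau$.

Since $K_{\ell-i,\ell}\le2(1+\tau^2)^{-i}$, the remaining terms of (7.5) sum to $O(\tau^{-2})\rho_{\ell-1}$. Hence $\rho_\ell/\rho_{\ell-1}=1-1/(\pi\tau)+O(\tau^{-2})$. As $\rho_0=1$, the claim follows.

**(c)** Write $s_j\xi_j=\mathsf B(V_j)-\mathsf B(V_{j-1})$ for a Brownian motion $\mathsf B$, with $V_{-1}=0$. Then
$$H_\ell=\mathsf B(V_\ell)-\min_{-1\le j\le\ell}\mathsf B(V_j),$$
and $p_{j,\ell}$ is the probability that this minimum is attained before index $j$.

Rescale time to $[0,1]$. The grid $\{V_j/V_\ell\}$ has mesh at most $\max\{2\tau^2,(1+\tau^2)^{-\ell}\}$, which tends to zero as $\tau\to0$ and $\tau^2\ell\to\infty$. In this limit the grid minimum and its location converge to those of the Brownian path. The reflection principle and Lévy's arcsine law for the time of the minimum give
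$$\frac{q_\ell}{V_\ell}\to1,\qquad\max_j\Big|p_{j,\ell}-\frac2\pi\arcsin\sqrt{V_j/V_\ell}\Big|\to0.$$
For fixed $b\in(0,1)$, it follows that
$$\sum_jK_{j,\ell}\,(V_{\ell+1}/V_j)^b\to I(b).$$
Indeed, up to the errors above this is a Riemann sum with right endpoints, dominated by $\int_0^1z^{-b}dz$.

The function $I$ is continuous and increasing, with $I(0)=1/2$ and $I(1)=2\log2>1$. So $\beta$ exists and is unique.

Fix $b\ne\beta$ and put $f_\ell=V_{\ell+1}^{-b}$. For small $\tau$ and $\ell\ge C_b\tau^{-2}$, the sum $\sum_jK_{j,\ell}f_{j-1}$ is at most $f_\ell$ if $b<\beta$, and at least $f_\ell$ if $b>\beta$. For smaller $\ell$, both $f_\ell$ and $\rho_\ell$ lie between positive constants depending only on $b$, by (7.3) and part (a).

Induction in (7.5) gives $\rho_L=O_b(f_L)$ for $b<\beta$, and $\rho_L=\Omega_b(f_L)$ for $b>\beta$. Finally,
$$\log V_{L+1}=\log2+\sum_{\ell=0}^L\log\big(1+2\tau^2q_\ell/V_\ell\big)=(2+o(1))\,\tau^2L.$$
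Letting $b\to\beta$ from both sides completes the proof. □
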